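# Margin-Complete Planning for Constrained Single-Input Systems in Normal Form: Quasi-Polynomial Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback linearization makes the dynamics of a planning problem linear, but it turns an input bound into a nonconvex constraint. Multi-rate architectures replace that constraint by a convex inner approximation and may miss feasible motions. General methods that avoid this loss have a cost exponential in the state dimension $n$. We show that the exponential cost is avoidable for single-input systems in normal form with $L$-Lipschitz data, when the constraints confine the state and the highest derivative to the unit cube. From any initial state, our planner either returns an admissible Bézier trajectory to the origin or certifies that none meets the constraints with margin $\varepsilon$. It uses $\exp(O(\log n\,\log^2(nL/\varepsilon)))$ real-number operations and model evaluations. For large $n$, $L\ge200$, $\varepsilon\le1/20$ and $\log(L/\varepsilon)\le\sqrt n$, this exponent is optimal up to a constant among planners that access the model by point evaluations. For fixed $L$ and $\varepsilon$ in this range, the complexity is therefore $\exp(\Theta(\log^3n))$. The plans can be tracked within the constraints under matched disturbances of size $\varepsilon/4$.

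## I. Introduction

Constrained nonlinear systems are commonly controlled in layers, with a planner supplying a trajectory to a faster feedback controller [1], [2]. One would like two guarantees for such an architecture. Every trajectory that it produces should respect the constraints, and it should produce one whenever the task is feasible with some margin.

The first guarantee is well understood for systems in normal form. Csomay-Shanklin, Taylor, Rosolia and Ames [1] obtain it by optimizing over Bézier control points. They bound the input through values of the dynamics at reference points and through Lipschitz constants. Related constraint-aware planners appear in [3], [4]. As noted in [1, Remark 1], the resulting convex constraints can be conservative. This leaves open whether an efficient planner could avoid the conservatism.

The second guarantee is the aim of kinodynamic graph search [5], symbolic control [6] and Hamilton–Jacobi reachability [7]. These methods discretize the state space, so their general bounds are exponential in $n$. For dynamic programming with unstructured Lipschitz data, exponential growth is known to be necessary [8]. One might expect the same in normal form, because the input bound still involves an arbitrary Lipschitz function of all $n$ states.

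In this work we show that the complexity is quasi-polynomial instead. Let $\ell=\log(nL/\varepsilon)$. For the normalized single-input problem of Section II, we give a planner with both guarantees and cost
$$\exp\big(O(\ell\min\{n,\ \ell\log n\})\big).$$
For large $n$, $L\ge200$ and $\varepsilon\le1/20$, we also prove that every such planner based on point evaluations needs
$$\exp\big(\Omega(\ell^2\log(1+n/\ell))\big)$$
of them. The exponents have the same order when $\ell\le n^{0.9}$ and when $\ell\ge n$. To our knowledge, no subexponential upper bound was known for this class. These are asymptotic results with large constants, and we do not claim a practical speedup for small $n$.

The upper bound rests on two facts about a chain of $n$ integrators. Its bounded trajectories from a given state stay near a moving affine space of polylogarithmic dimension. In addition, the exact initial condition couples the past and the future of such a trajectory through only polylogarithmically many numbers, up to a small error.

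Several of our tools have well-known antecedents. Integrating unstable modes backward is the basis of stable inversion [9] and shadowing [10]. Our first dimension bound is related to low-rank estimates for Cauchy matrices [11], and model reduction was combined with dynamic programming in [12]. The second bound is an analogue of eigenvalue estimates for time and frequency limiting [13], [14]. Its proof uses Newman's rational approximation [15] and contour deformation in the spirit of [16]. The lower bound combines a hidden-perturbation argument [17] with biorthogonal functions as in [18].

Section II states the problem. Sections III and IV give the two dimension bounds. Section V constructs the planner and connects it to a low-level controller, and Section VI gives the lower bound. All proofs are in the appendix.

## II. Planning with State and Input Constraints

Consider the system of [1], for now without disturbances:
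$$\dot x=Ax+B\big(f(x)+g(x)u\big),\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$
Here $n\ge2$, $Ax=(x_2,\dots,x_n,0)$, $B=(0,\dots,0,1)^\top$, and $g$ never vanishes. We require $|u|\le u_{\max}$ and $x\in\mathcal X=\{x:d_{\mathcal X}(x)\le0\}$. The set $\mathcal X$ need not be convex.

With $v=f(x)+g(x)u$, the dynamics become $\dot x=Ax+Bv$. The constraints become $\phi(x,v)\le0$, where
$$\phi(x,v)=\max\big\{d_{\mathcal X}(x),\ |v-f(x)|-|g(x)|u_{\max}\big\}.$$
Unmarked norms are Euclidean, $L^2$, or the corresponding operator norms. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Assumption 1.** The functions $d_{\mathcal X}$ and $f\pm|g|u_{\max}$ are $L$-Lipschitz on $\mathbb R^n$ for a known $L\ge1$. Moreover, $\phi(x,v)\le0$ implies $\|x\|_\infty\le1$ and $|v|\le1$.

The second part is a normalization. If these bounds hold with $R$ in place of $1$, dividing $x$, $v$ and $\phi$ by $R$ preserves $L$ and divides all margins by $R$. The function $\phi$ is convex in $v$, and
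$$|\phi(x,v)-\phi(x',v')|\le L\|x-x'\|+|v-v'|. \tag{2}$$

**Definition 1** (*Plan*). A plan from $x_0$ of duration $T$ is a solution of $\dot x=Ax+Bv$ on $[0,\infty)$, with $v$ bounded and measurable, such that $x(0)=x_0$ and $x(t)=0$ for $t\ge T$. It has *margin* $\varepsilon$ if $\phi(x(t),v(t))\le-\varepsilon$ almost everywhere. It is *admissible* if it has margin $0$.

A *Bézier plan* is specified by states at uniformly spaced times, called knots. Between consecutive knots, $x_1$ is the polynomial of degree at most $2n-1$ that matches both states. This is the format of [1, Lemma 2].

**Definition 2** (*Margin-Complete Planner*). Given $n$, $L$, $u_{\max}$, $x_0$, $\varepsilon\in(0,1/2]$ and the ability to evaluate $d_{\mathcal X},f,g$, a margin-complete planner either returns an admissible plan from $x_0$ or correctly reports that no plan from $x_0$ has margin $\varepsilon$.

We use a real-number model of computation. Arithmetic, elementary functions and model evaluations have unit cost. Exponentials and spectral decompositions of matrices have cost polynomial in their size. Throughout,
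$$\rho=\varepsilon/L,\qquad \ell=\log(n/\rho).$$

## III. Bounded Trajectories of an Integrator Chain

In this section we show that most of the state space is irrelevant to planning. We change the input so that the chain becomes hyperbolic, with an orthogonal system matrix. Let $\sigma=(-1)^{\lfloor n/2\rfloor}$ and $\mu=v+\sigma x_1$. Then
$$\dot x=Fx+B\mu,\qquad Fx=(x_2,\dots,x_n,-\sigma x_1). \tag{3}$$
The spectrum of $F$ is $\Lambda=\{\lambda:\lambda^n=-\sigma\}$. Let $\Lambda_\pm$ be its parts in the right and left half-planes, and let $\Pi_\pm$ be the corresponding spectral projections. Define
$$\zeta_\lambda(x)=\sum_{j=1}^n\lambda^{n-j}x_j .$$

**Lemma 1.** *Every $\lambda\in\Lambda$ satisfies $|\operatorname{Re}\lambda|\ge1/n$, and $\frac1n\sum_\lambda|\operatorname{Re}\lambda|^{-1}=O(\log n)$. Also*
$$\|x\|^2=\frac1n\sum_\lambda|\zeta_\lambda|^2,\qquad\|x\|_\infty\le\frac1n\sum_\lambda|\zeta_\lambda| .$$
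*Along (3), $\dot\zeta_\lambda=\lambda\zeta_\lambda+\mu$. For bounded $\mu:\mathbb R\to\mathbb R$, the unique solution bounded on $\mathbb R$ is*
$$\zeta_\lambda(t)=\begin{cases}\ \ \int_0^\infty e^{\lambda\tau}\mu(t-\tau)\,d\tau,&\lambda\in\Lambda_-,\\[2pt]-\int_0^\infty e^{-\lambda\tau}\mu(t+\tau)\,d\tau,&\lambda\in\Lambda_+.\end{cases} \tag{4}$$

Thus the $n$ modal coordinates are samples of two holomorphic functions. This has the following consequence.

**Lemma 2.** *For $q\ge\log n$, one can compute in $\operatorname{poly}(n,q)$ operations a subspace $\mathcal S\subseteq\mathbb R^n$ of dimension $O(\min\{n,q\log n\})$ with the following property. Every solution of $\dot x=Ax+Bv$ on $[0,\infty)$ with $\|x\|_\infty\le1$ and $|v|\le1$ satisfies*
$$\operatorname{dist}\big(x(t)-e^{Ft}\Pi_-x(0),\ \mathcal S\big)\le e^{-q}\qquad\text{for all }t\ge0 .$$

*Remark 1.* The lemma also shows that the initial state must be met exactly. Take $q=cn/\log n$, with $c$ small and $n$ large. Then the range of $\Pi_+$ contains a vector of norm $2e^{-q}$ orthogonal to $\mathcal S$. From that state, no input keeps $x$ and $v$ in the unit cube. A plan that starts only polynomially close to $x_0$ may therefore be impossible to track.

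## IV. Initial Conditions

In this section we show how to enforce the initial condition with little memory. The solution of (3) with $x(0)=x_0$ and bounded $\mu$ is bounded if and only if
$$\int_0^\infty e^{-\lambda t}\mu(t)\,dt=-\zeta_\lambda(x_0),\qquad\lambda\in\Lambda_+. \tag{5}$$
Let $\mathcal K\subset L^2(0,\infty)$ consist of the real linear combinations of the real and imaginary parts of these exponentials. Let $P$ be the orthogonal projection onto $\mathcal K$. Then (5) reads $P\mu=\kappa_0$, where $\kappa_0$ is the unique solution of (5) in $\mathcal K$.

A small error in this equation can be removed by a uniformly small change of input.

**Lemma 3.** *For $\kappa\in\mathcal K$, $t\ge0$ and $j\ge0$,*
$$|\kappa^{(j)}(t)|\le\sqrt{2n}\,(3n)^j\,\|\kappa\|_{L^2(t,\infty)},\qquad \big\|e^{(\cdot)/2n}\kappa\big\|\le3^n\|\kappa\| .$$

Let $Q_t$ denote multiplication by the indicator of $[0,t]$. A planner can enforce $P\mu=\kappa_0$ by recording the partial sum $PQ_t\mu$ as time advances. This vector has about $n/2$ coordinates, but along solutions of (5) it equals
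$$PQ_t\kappa_0+PQ_t(I-P)\mu .$$
Our main technical result says that the second term lies near a space of small dimension.

**Lemma 4.** *For all $t\ge0$ and $q\ge\log n$, the operator $PQ_t(I-P)$ has $O(\min\{n,q\log n\})$ singular values larger than $e^{-q}$.*

Let $\mathcal R_t\subseteq\mathcal K$ be the span of the corresponding left singular vectors. These are eigenvectors of the finite matrix $G-G^2$, where $G=PQ_tP|_{\mathcal K}$. We have
$$\operatorname{dist}\big(PQ_t(I-P)\mu,\ \mathcal R_t\big)\le e^{-q}\|\mu\|. \tag{6}$$

## V. Planning and Control Architecture

### A. The Planner

For a sufficiently large absolute constant $C_0$, set
$$\delta=e^{-C_0\ell},\qquad\eta=\delta^2,\qquad k_1=\left\lceil\frac{10n(n+\log(1/\eta))}{\delta}\right\rceil,\qquad t_1=k_1\delta .$$
Apply Lemmas 2 and 4 with $q=\log(2\sqrt{t_1}/\eta)=O(\ell)$. Write $I_k=[k\delta,(k+1)\delta)$.

For a subspace $\mathcal W$ of dimension at most $n$, fix an orthonormal basis. Let $\operatorname{lat}\mathcal W$ consist of the points whose coordinates are multiples of $\eta/\sqrt n$ of absolute value at most $2\sqrt{t_1}$. Every vector in $\mathcal W$ of norm at most $2\sqrt{t_1}$ is within $\eta$ of this set.

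The planner searches a graph with layers
$$\begin{aligned}
\mathcal V_0&=\{(x_0,0)\},\\
\mathcal V_k&=\big(e^{Fk\delta}\Pi_-x_0+\operatorname{lat}\mathcal S\big)\times\big(PQ_{k\delta}\kappa_0+\operatorname{lat}\mathcal R_{k\delta}\big),\quad0<k<k_1,\\
\mathcal V_{k_1}&=\operatorname{lat}\mathcal S\times\{\kappa_0\}.
\end{aligned}$$
An edge joins $(p,a)\in\mathcal V_k$ to $(p',a')\in\mathcal V_{\min\{k+1,k_1\}}$ if some label $v\in\eta\mathbb Z\cap[-1,1]$ satisfies
$$\phi(p,v)\le-3\varepsilon/4, \tag{7a}$$
$$\|p'-p-\delta(Ap+Bv)\|\le8\sqrt n\,\delta^2, \tag{7b}$$
$$\|a'-a-(v+\sigma p_1)P\mathbf 1_{I_k}\|\le30n^{3/2}\delta^2\quad\text{if }k<k_1 . \tag{7c}$$
Here $p_1$ is the first coordinate of $p$. The three conditions express the constraints, the dynamics and the initial condition. Edges within the last layer allow plans of any duration.

**Algorithm 1.**

1. If $\phi(0,0)>-\varepsilon$ or $\|x_0\|_\infty>1$, report that no plan has margin $\varepsilon$.
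2. Find a shortest path from $(x_0,0)\in\mathcal V_0$ to $(0,\kappa_0)\in\mathcal V_{k_1}$. If there is none, make the same report.
3. Let the path have $K$ edges, states $p_k$ and labels $v_k$. Put $\mu=v_k+\sigma(p_k)_1$ on $I_k$ for $k<K$, and $\mu=0$ afterwards.
4. Put $\kappa=\kappa_0-P\mu$. Solve $\dot x=Fx+B(\mu+\kappa)$ with $x(0)=x_0$.
5. Return the Bézier plan with knots $x(0),x(\delta),\dots,x(J\delta),0$. Here $J=K+\lceil C_1n^2\ell/\delta\rceil$ for a sufficiently large absolute constant $C_1$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is a margin-complete planner with cost*
$$\exp\big(O(\ell\min\{n,\ \ell\log n\})\big).$$
*Every plan it returns has margin $\varepsilon/2$. If a plan with margin $\varepsilon$ and duration $T$ exists, the returned plan has duration at most $T+O(n^2\ell)$.*

The cost does not depend on $T$. It is $\exp(O(\log^3n))$ whenever $L/\varepsilon$ is polynomially bounded in $n$.

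### B. The Low-Level Controller

The remaining margin can be used for disturbance rejection, with a feedback linearizing controller of the type used in [1].

**Corollary 1.** *Under Assumption 1, let $(x_d,v_d)$ be a plan returned by Algorithm 1. Consider*
$$\dot x=Ax+B\big(f(x)+g(x)u+w(t)\big),\qquad x(0)=x_0,\qquad|w(t)|\le\varepsilon/4 .$$
*For every $\bar e>0$ there is a gain $\mathbf k\in\mathbb R^n$ such that the controller*
$$u=g(x)^{-1}\big(v_d-f(x)-\mathbf k^\top(x-x_d)\big)$$
*satisfies the state and input constraints and keeps $\|x-x_d\|\le\bar e$.*

The gain may grow rapidly with $n$, but the tolerated disturbance does not depend on $n$. The corollary assumes matched disturbances and exact state measurements. By Remark 1, no controller has a dimension-free tolerance to arbitrary perturbations of the state.

## VI. Lower Bound

In this section we show that the input constraint alone forces superpolynomial cost.

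**Theorem 2.** *There are absolute constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$, $L\ge200$ and $\varepsilon\le1/20$. Every margin-complete planner for the problems satisfying Assumption 1 makes, in the worst case, at least*
$$\exp\big(c\,\ell^2\log(1+n/\ell)\big)$$
*evaluations of $f$. This remains true if the planner is randomized with success probability $2/3$, and if an evaluation also returns all derivatives of $f$ that exist at the point. The hard instances have $g\equiv1$, $f(0)=0$, a cube as $\mathcal X$, and an equilibrium as $x_0$.*

*Remark 2.* The planner of [1] uses values and linearizations of the dynamics at reference points, together with Lipschitz constants. By Theorem 2, no planner that uses this information at polynomially many points is margin-complete, even at a fixed margin. The conclusion does not depend on how the points are selected or on which optimization problems are solved.

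## VII. Conclusion and Future Work

For the normalized single-input class, with fixed $L\ge200$ and $\varepsilon\le1/20$, margin-complete planning from point evaluations has complexity $\exp(\Theta(\log^3n))$. Some conservatism is thus unavoidable in a polynomial-time planning layer, but removing it does not require exponential time.

Three questions remain. The exponents in Theorems 1 and 2 differ by a factor of at most $O(\log n)$ when $n^{0.9}<\ell<n$. Our planner may exceed a prescribed duration by $O(n^2\ell)$, and we do not know the complexity under an exact deadline. Finally, we have not treated multiple inputs or zero dynamics.

## References

[1] N. Csomay-Shanklin, A. J. Taylor, U. Rosolia, and A. D. Ames, "Multi-rate planning and control of uncertain nonlinear systems: Model predictive control and control Lyapunov functions," arXiv:2204.00152, 2022.

[2] N. Matni, A. D. Ames, and J. C. Doyle, "Towards a theory of control architecture: A quantitative framework for layered multi-rate control," arXiv:2401.15185, 2024.

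[3] N. Csomay-Shanklin and A. D. Ames, "Bézier reachable polytopes: Efficient certificates for robust motion planning with layered architectures," arXiv:2411.13506, 2024.

[4] T. A. Farger, A. W. Hall, and A. P. Schoellig, "Exploiting differential flatness for efficient learning-based model predictive control of constrained multi-input control affine systems," arXiv:2604.24706, 2026.

[5] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[6] M. Zamani, G. Pola, M. Mazo, and P. Tabuada, "Symbolic models for nonlinear control systems without stability assumptions," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[7] S. Bansal, M. Chen, S. Herbert, and C. J. Tomlin, "Hamilton–Jacobi reachability: A brief overview and recent advances," *IEEE Conf. Decision and Control*, 2017.

[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, 1989.

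[9] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[10] K. Palmer, *Shadowing in Dynamical Systems*. Kluwer, 2000.

[11] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[12] K. Kunisch, S. Volkwein, and L. Xie, "HJB-POD-based feedback design for the optimal control of evolution problems," *SIAM J. Appl. Dyn. Syst.*, vol. 3, 2004.

[13] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[14] S. Karnik, J. Romberg, and M. A. Davenport, "Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 55, 2021.

[15] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

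[16] P. Deift and X. Zhou, "A steepest descent method for oscillatory Riemann–Hilbert problems," *Ann. of Math.*, vol. 137, 1993.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] H. O. Fattorini and D. L. Russell, "Exact controllability theorems for linear parabolic equations in one space dimension," *Arch. Rational Mech. Anal.*, vol. 43, 1971.

[19] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

## Appendix

### A. Proof of Lemma 1

Write $\lambda=ie^{i\theta}$, so that $\operatorname{Re}\lambda=-\sin\theta$. The equation $\lambda^n=-\sigma$ becomes $e^{in\theta}=-1$ for even $n$ and $e^{in\theta}=i$ for odd $n$. The angles are spaced by $2\pi/n$ and have distance at least $\pi/2n$ from $\pi\mathbb Z$. This gives both estimates on the real parts.

Since $\sum_\lambda\lambda^j=0$ for $0<|j|<n$, the map $x\mapsto n^{-1/2}\zeta$ is unitary, and $x_j=\frac1n\sum_\lambda\lambda^{j-n}\zeta_\lambda$. This gives the norm relations. Finally,
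$$\dot\zeta_\lambda=\lambda\zeta_\lambda-\lambda^nx_1+v=\lambda\zeta_\lambda+\mu,$$
and (4) follows by variation of constants. ∎

### B. Proof of Lemma 2

We have $|\mu|\le2$. Extend $\mu$ by zero to negative times, and let $\tilde x$ be the solution (4). The difference $x-\tilde x$ is a bounded homogeneous solution on $[0,\infty)$, and $\Pi_-\tilde x(0)=0$. Hence $\tilde x(t)=x(t)-e^{Ft}\Pi_-x(0)$.

Fix $t$. By (4), $\zeta_\lambda(\tilde x(t))=Z(\lambda)$, where $Z$ is holomorphic off the imaginary axis and $|Z(z)|\le2/|\operatorname{Re}z|$.

Cover the set $\{|z|=1,\ |\operatorname{Re}z|\ge1/n\}$ by discs of radius $|\operatorname{Re}z|/4$ centered at points $z$ of the set. A bounded number suffices for each dyadic range of $|\operatorname{Re}z|$, so $O(\log n)$ discs suffice in total. Assign each $\lambda$ to one disc containing it.

On each concentric disc of twice the radius, $|Z|\le4n$. By Cauchy's estimates, the first $j$ Taylor terms approximate $Z$ on the smaller disc within $8n2^{-j}$. This is at most $e^{-q}$ for some $j=O(q)$.

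Consider the complex subspace of vectors whose modal coordinates are given, on each disc, by a polynomial in $\lambda$ of degree less than $j$. It is explicit and has dimension $O(q\log n)$. By Lemma 1, $\tilde x(t)$ is within $e^{-q}$ of it. Let $\mathcal S$ consist of the real parts of its elements. ∎

### C. Proof of Lemma 3

Complexify $\mathcal K$, and let $D$ be differentiation on it. Integration by parts gives $D+D^*=-zz^*$, where $z^*\kappa=\kappa(0)$. Taking traces, $\|z\|^2=2\sum_{\Lambda_+}\operatorname{Re}\lambda\le2n$.

In a Schur basis, $D$ has unimodular diagonal entries, and its strictly upper triangular part is that of $-zz^*$. Thus $\|D\|\le1+2n\le3n$. The space $\mathcal K$ is invariant under left shifts. Applying these bounds to $\kappa(t+\cdot)$ gives the first inequality.

For the second, define
$$\mathcal B(s)=\prod_{\lambda\in\Lambda_+}\frac{s-\lambda}{s+\bar\lambda},$$
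and let $\hat\kappa$ be the Laplace transform of $\kappa$. The strictly proper function $\hat\kappa/\mathcal B$ has poles only in the right half-plane. Its $L^2$ norm on the line $\operatorname{Re}s=-1/2n$ is therefore at most its norm on the imaginary axis. On that line, each factor of $\mathcal B$ has modulus at most $3$. Plancherel's theorem gives the claim. ∎

### D. Proof of Lemma 4

It suffices to approximate the operator within $e^{-q}$ by one of rank $O(q\log n)$. Its rank is at most $n$, so we may assume that $n$ is large and $q\le n$.

If $t\ge n^3$, Lemma 3 bounds its norm by $\|(I-Q_t)P\|\le3^ne^{-n^2/2}\le e^{-q}$. If $t\le1/n$, the first $j$ Taylor terms approximate a unit vector of $\mathcal K$ on $[0,t]$ within $\sqrt{2n}\,3^j/j!$. Hence $Q_tP$ and its adjoint are within $e^{-q}$ of rank $O(q)$. From now on assume $1/n\le t\le n^3$.

*Step 1: Reduction to Hankel operators.* The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane, and $\mathcal K^\perp$ with $\mathcal BH^2$. Let $E_+$ be the projection of $L^2(i\mathbb R)$ onto $H^2$, and let $E_-=I-E_+$. On $H^2$,
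$$P=\mathcal BE_-\overline{\mathcal B},\qquad I-Q_t=e^{-st}E_+e^{st}.$$
Put $\psi(s)=\mathcal B(s)e^{st}$. Since $PQ_t(I-P)=-P(I-Q_t)(I-P)$, this operator has the same nonzero singular values as
$$\mathcal T=E_-\bar\psi E_+\psi E_+ .$$

Write $H[\varphi]=E_-\varphi E_+$. For a bounded function $\chi$ on the axis, split the right-hand factor as $\psi=\chi\psi+(1-\chi)\psi$. Using $|\psi|=1$ on the axis, we get
$$\mathcal T=H[\chi]-E_-\bar\psi\,[E_+,\chi]\,\psi E_+-E_-\bar\psi\,H[\chi\psi]+H[(1-\chi)/\psi]\,\psi E_+ . \tag{8}$$
By Kronecker's theorem [19, Ch. 1], if $\chi$ is rational, then $H[\chi]$ and $[E_+,\chi]$ have rank at most $\deg\chi$. We will choose $\chi$ so that the other two Hankel operators are close to low rank.

*Step 2: The modulus of $\psi$.* Write $\alpha=\operatorname{Re}s>0$ and $r=|s|$. The function $(s^n+\sigma)/\mathcal B(s)$ is a polynomial with all its roots in the left half-plane. Its log-modulus is therefore the Poisson integral of its boundary values. At $s=i\xi$, its modulus lies between $\max\{1,|\xi|^n\}$ and twice that number. Also, $\log r$ is the Poisson integral of $\log|\xi|$. Pairing $\xi$ with $-\xi$ gives
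$$\log|\psi(s)|=\alpha\big(t-n\Psi(s)\big)+\log\frac{|s^n+\sigma|}{\max\{1,r^n\}}+O(1), \tag{9}$$
where
$$\Psi(s)=\frac2\pi\int|\log\xi|\,k_\xi(r,\alpha)\,d\xi,\qquad k_\xi(r,\alpha)=\frac{r^2+\xi^2}{(r^2-\xi^2)^2+4\xi^2\alpha^2}.$$
The integral is over $(1,\infty)$ if $r\le1$, and over $(0,1)$ if $r\ge1$.

The kernel decreases in $\alpha$. We claim that
$$k_\xi(r,\alpha)\ge k_\xi(R,0)\quad\text{if $r$ lies between $R$ and $\xi$, and }2\alpha\le|R-r|. \tag{10}$$
If $R\le r\le\xi$, this follows from $r^2+\xi^2\ge R^2+\xi^2$ and
$$(\xi^2-R^2)^2-(\xi^2-r^2)^2\ge(r^2-R^2)(\xi^2-R^2)\ge\frac{\xi^2(r^2-R^2)^2}{r^2}\ge4\xi^2\alpha^2 .$$
If $\xi\le r\le R$, it follows from $(r^2+\xi^2)/(R^2+\xi^2)\ge r^2/R^2$ and
$$r^2\big[(R-\xi^2/R)^2-(r-\xi^2/r)^2\big]\ge r^2(R-r)^2\ge4\xi^2\alpha^2 .$$

Define $\Psi(ir)$ by setting $\alpha=0$. It is continuous for $r\neq1$, tends to infinity as $r\to1$, and is $O(r^{-2})$ for $r\ge2$. Let $r_1\in[0,1)$ and $r_2>1$ be the smallest and largest $r\ge0$ with $n\Psi(ir)\ge t$. Since $t\ge1/n$, we have $r_2=O(n)$.

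Put $\nu=n^{-3}$, and define two subsets of the right half-plane:
$$\begin{aligned}
\Omega_1&=\{\alpha\le\nu\}\cup\{r\le1,\ 2\alpha\le r-r_1\}\cup\{r\ge1,\ 2\alpha\le r_2-r\},\\
\Omega_2&=\{\alpha\le\nu\}\cup\{r\le r_1-\nu\}\cup\{r\ge r_2+\nu\}.
\end{aligned}$$
On the strip $\alpha\le\nu$, we have $|\psi|\le e^{\nu t}\le e$ and $|1/\psi|\le(1+3n\nu)^n=O(1)$. On the rest of $\Omega_1$, (10) gives $n\Psi\ge t$. On the rest of $\Omega_2$, we have $n\Psi(s)\le n\Psi(ir)\le t$, and the fraction in (9) is at least $\nu/2$. Therefore
$$|\psi|=O(1)\ \text{ on }\Omega_1,\qquad|1/\psi|=O(n^3)\ \text{ on }\Omega_2. \tag{11}$$
The zeros of $\psi$ lie outside $\Omega_2$.

*Step 3: A rational cutoff.* Let $q'=\lceil Cq\rceil$ for a large constant $C$. For real $\omega$, set
$$w(\omega)=\frac{(\omega^2-r_1^2)(r_2^2-\omega^2)}{(1+\omega^2)^2}.$$
At distance at least $\nu$ from $\pm r_1$ and $\pm r_2$, we have $n^{-O(1)}\le|w|\le n^{O(1)}$. Following [15], let $\mathcal N(w)=\prod_j(w+2^j)^{q'}$, taking the $O(\log n)$ powers of two that cover this range. Define
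$$\chi(i\omega)=\frac{\mathcal N(w)^2}{\mathcal N(w)^2+\mathcal N(-w)^2}.$$
This is a rational function of degree $O(q\log n)$, with values in $[0,1]$ on the axis.

For positive $w$ in the range, all the ratios $|w-2^j|/(w+2^j)$ are at most $1$, and one is at most $1/3$. Negative $w$ is symmetric. Hence, at distance at least $\nu$ from $\pm r_1$ and $\pm r_2$, the function $\chi$ is within $e^{-q'}$ of the indicator of $\{r_1<|\omega|<r_2\}$.

*Step 4: Moving the contour.* Let $(\chi_0,\varphi,\Omega)$ be either $(\chi,\psi,\Omega_1)$ or $(1-\chi,1/\psi,\Omega_2)$. Let $\Gamma$ be the boundary of $\Omega$ inside the open right half-plane. It splits into two parts.

- The first part consists of points $\nu+i\omega$ for which $|\chi_0|\le e^{-q'}$ on $i[\omega-\nu,\omega+\nu]$. By Step 3, it includes all points of $\Gamma$ on the line $\alpha=\nu$, except within distance $O(\nu)$ of $\pm ir_1$ and $\pm ir_2$.
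- The second part lies in those exceptional segments and in a bounded number of arcs. The arcs belong to circles centered at $0$ and to the conics $r-2\alpha=r_1$ and $r+2\alpha=r_2$. This part lies in $\nu\le\alpha\le O(n)$, and has length $O(2^j)$ in each band $2^j\le\alpha\le2^{j+1}$.

Let $R_0$ be the Blaschke product whose zeros are the poles of $\chi_0$ in the right half-plane. By the maximum principle, $|\chi_0R_0|\le1$ in that half-plane. The interval $i[\omega-\nu,\omega+\nu]$ has harmonic measure $1/2$ at $\nu+i\omega$. Subharmonicity of the log-modulus thus gives $|\chi_0R_0|\le e^{-q'/2}$ on the first part.

The second part is covered by $O(\log n)$ discs of the form $|s-z|\le\frac12|s+\bar z|$ with $\operatorname{Re}z>0$. Let $R_1$ be the Blaschke product with a zero of order $q'$ at each such $z$. Then
$$|\chi_0R_0R_1|\le e^{-q'/2}\ \text{ on }\Gamma,\qquad\deg(R_0R_1)=O(q\log n).$$

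For rational $h_1,h_2\in H^2$, Cauchy's theorem and (11) give
$$\left|\int_{i\mathbb R}\chi_0\varphi R_0R_1h_1h_2\,ds\right|\le n^{O(1)}e^{-q'/2}\int_\Gamma|h_1h_2|\,|ds|\le n^{O(1)}e^{-q'/2}\|h_1\|\|h_2\| .$$
The last inequality uses Plancherel's theorem on the line $\alpha=\nu$. On the arcs it uses $|h_i(s)|\le\|h_i\|/\sqrt{2\nu}$.

The functions $\bar h_2$ are dense in the range of $E_-$. For large $C$, the operator $H[\chi_0\varphi]$ therefore has norm at most $e^{-q}/2$ on $R_0R_1H^2$. This subspace has codimension $O(q\log n)$ in $H^2$. Substituting both cases into (8) completes the proof. ∎

### E. Proof of Theorem 1

By Lemmas 1 and 3 and the choice of $t_1$, whenever $\|x_0\|_\infty\le1$ and $|\mu|\le2$,
$$\|e^{Ft}\Pi_-x_0\|\le\eta\ \ (t\ge t_1),\qquad\|P(I-Q_{t_1})\mu\|\le2\sqrt n\,3^ne^{-t_1/2n}\le\eta. \tag{12}$$
Taking $C_0$ large makes $Ln^3t_1\delta/\varepsilon$ smaller than any prescribed absolute constant. We use this without further comment.

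*A plan with margin $\varepsilon$ gives a path.* Let $(x,v)$ be such a plan, of duration $T$, and let $\mu=v+\sigma x_1$. The tests in line 1 are passed. We have $P\mu=\kappa_0$ by (5).

For $t\le t_1$, put $a(t)=PQ_t\mu$ and $\mu_1=Q_{t_1}\mu$. Then
$$a(t)=PQ_tP\mu_1+PQ_t(I-P)\mu_1,$$
with $\|P\mu_1-\kappa_0\|\le\eta$ and $\|\mu_1\|\le2\sqrt{t_1}$.

By Lemma 2, (6) and (12), we can choose vertices $(p_k,a_k)\in\mathcal V_{\min\{k,k_1\}}$ with
$$\|p_k-x(k\delta)\|\le3\eta\quad\text{for all }k,\qquad\|a_k-a(k\delta)\|\le3\eta\quad\text{for }k\le k_1 .$$
At $k=\max\{k_1,\lceil T/\delta\rceil\}$ choose the target vertex. Let $\bar v_k$ be the mean of $v$ on $I_k$, and choose a label $v_k$ within $\eta$ of it.

On $I_k$ we have $\|x(t)-x(k\delta)\|\le\sqrt n\,\delta$. Convexity in $v$ and (2) give
$$\phi(p_k,v_k)\le-\varepsilon+L(\sqrt n\,\delta+4\eta),$$
which implies (7a). Before rounding, the residual in (7b) has norm at most $\sqrt n\,\delta^2/2$. Rounding adds at most $7\eta$, so (7b) holds.

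Let $\bar\mu_k$ be the mean of $\mu$ on $I_k$. It is within $2\delta$ of $v_k+\sigma(p_k)_1$. For a unit vector $\kappa\in\mathcal K$, Lemma 3 gives
$$\left|\int_{I_k}(\mu-\bar\mu_k)\kappa\,dt\right|\le4\delta^2\sup|\kappa'|\le17n^{3/2}\delta^2 .$$
Replacing $\bar\mu_k$ by $v_k+\sigma(p_k)_1$ adds at most $3\sqrt n\,\delta^2$, and rounding $a$ adds at most $6\eta$. This proves (7c).

Thus every negative report is correct. Moreover, the shortest path satisfies $K\delta\le\max\{t_1,T+\delta\}$.

*A path gives an exact trajectory.* Now take any path to the target, and extend it by $p_k=0$ and $v_k=0$ for $k\ge K$. By (7a), line 1 and Assumption 1, every $(p_k,v_k)$ lies in the unit cube. The function $\mu$ of line 3 therefore satisfies $|\mu|\le2$.

Sum (7c) over $k<k_1$, and apply (12) and Lemma 3. The correction of line 4 satisfies
$$\|\kappa\|\le31n^{3/2}t_1\delta,\qquad\sup|\kappa|\le\sqrt{2n}\,\|\kappa\|=O(n^2t_1\delta).$$
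Since $P(\mu+\kappa)=\kappa_0$, the solution $x$ of line 4 is bounded.

Let $\tilde x$ interpolate the points $p_k$ linearly. By (7b), $\|\tilde x-p_k\|\le2\sqrt n\,\delta$ on $I_k$, and
$$\|\dot{\tilde x}-F\tilde x-B\mu\|\le10\sqrt n\,\delta .$$
The difference $z=x-\tilde x$ is bounded and vanishes at time $0$. It solves $\dot z=Fz+\omega$ with $\sup\|\omega\|=O(n^2t_1\delta)$. Hence
$$z(t)=\int_0^te^{F(t-\tau)}\Pi_-\omega(\tau)\,d\tau-\int_t^\infty e^{F(t-\tau)}\Pi_+\omega(\tau)\,d\tau .$$
Since $F$ is orthogonal, Lemma 1 gives $\|z(t)\|\le2n\sup\|\omega\|$. With $v=\mu+\kappa-\sigma x_1$, we obtain
$$\|x(t)-p_k\|+|v(t)-v_k|=O(n^3t_1\delta),\qquad t\in I_k. \tag{13}$$

*Conversion to a Bézier plan.* Put $y=x_1$. Inside $I_k$ we have $y^{(n)}=\mu+\kappa-\sigma y$ with $\mu$ constant. Thus
$$|y^{(2n)}|=|\kappa^{(n)}-\sigma y^{(n)}|\le(3n)^n+2 .$$
The interpolation error has $2n$ zeros in the closure of $I_k$, counted with multiplicity. By Rolle's theorem and repeated integration, its derivatives of orders $0,\dots,n$ are at most $\delta^n((3n)^n+2)\le\delta$. By (2), (7a) and (13), every segment except possibly the last has margin $\varepsilon/2$.

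For $t\ge K\delta$, we have $\mu=0$ and $|\kappa(t)|\le3^ne^{-t/2n}$. Integrating the stable modes forward and the unstable modes backward gives
$$\|x(t)\|\le e^{O(n)}e^{-(t-K\delta)/2n}.$$
In the rescaled time $\tau\in[0,1]$, the last segment is $(1-\tau)^n$ times the Taylor polynomial of degree $n-1$ of $y((J+\tau)\delta)(1-\tau)^{-n}$. Its derivatives up to order $n$ in the original time are therefore at most $(n/\delta)^{O(n)}\|x(J\delta)\|$. For large $C_1$, this is at most $\delta$.

Since $\phi(0,0)\le-\varepsilon$, the last segment also has margin $\varepsilon/2$. The duration is $K\delta+O(n^2\ell)$. As $t_1=O(n^2\ell)$, this gives the stated bound.

*Cost.* The subspaces have dimension $O(\min\{n,\ell\log n\})$. Each lattice coordinate takes $e^{O(\ell)}$ values, and there are $e^{O(\ell)}$ layers and labels. Building and searching the graph thus has the stated cost. A shortest path has no repeated vertices, and line 4 is solved on each interval by a matrix exponential. The remaining steps therefore obey the same bound. ∎

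### F. Proof of Corollary 1

Let $e=x-x_d$, and write $(d/dt+1)^{n-1}e_1=\mathbf c^\top e$. For $\gamma>0$, choose $\mathbf k^\top=\mathbf c^\top A+\gamma\mathbf c^\top$. Then $z=\mathbf c^\top e$ satisfies $\dot z=-\gamma z+w$ and $z(0)=0$. Hence $\gamma|z|\le\varepsilon/4$.

The error $e$ is the output of a stable linear filter with input $z$, and this filter does not depend on $\gamma$. Thus $\|e\|\le C_n\varepsilon/\gamma$ for a constant $C_n$. By (2),
$$\phi(x,v_d-\mathbf k^\top e)\le-\frac\varepsilon2+\frac\varepsilon4+\frac{(L+\|\mathbf c\|)C_n\varepsilon}{\gamma}.$$
Both conclusions hold for large $\gamma$. ∎

### G. Proof of Theorem 2

We construct an infeasible instance, together with many small modifications that each make it feasible. In this proof, $\sigma$, $\Lambda$ and $\zeta_\lambda$ refer to the chain $(x_1,\dots,x_N)$ of order $N=n-1$. Its transformed input is $\mu=x_n+\sigma x_1$. Throughout, $n$, and hence $\ell$, is sufficiently large.

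*Step 1: A barrier.* Put $b_0=1/200$ and $b(x)=x_n+\sigma x_1+b_0$. Take $x_0=(-2\sigma b_0,0,\dots,0)$, so that $b(x_0)=-b_0$ and $b(0)=b_0$. Let
$$g\equiv1,\qquad u_{\max}=\tfrac14,\qquad d_{\mathcal X}(x)=\|x\|_\infty-\tfrac14,\qquad f(x)=-\sigma x_2-\tfrac14+m(x).$$
The input constraint becomes $m-\frac12\le\dot b\le m$. We use the functions
$$m_\varnothing=\min\{\tfrac14,\tfrac L2|b|\},\qquad m_\Gamma=\max\{m_\varnothing,\ 4\varepsilon-\tfrac L2\operatorname{dist}(x,\Gamma)\},$$
where $\Gamma\subset\mathbb R^n$ is compact. All these instances satisfy Assumption 1, and $f(0)=f(x_0)=0$.

For $m_\varnothing$, the constraint gives $\dot b\le\frac L2|b|$. By Grönwall's inequality, $b$ stays negative, so there is no admissible plan. The function $m_\Gamma$ agrees with $m_\varnothing$ at distance greater than $8\rho$ from $\Gamma$.

*Step 2: Passages through the barrier.* Let $b^*(t)=-b_0$ for $t\le0$. For $t>0$, let it solve
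$$\dot b^*=\tfrac12\min\big\{\tfrac14,\ \max\{\tfrac L2|b^*|,4\varepsilon\}\big\}$$
until it reaches $b_0$ at time $T_0$, and keep it constant afterwards. Separation of variables gives
$$T_0\le16b_0+\frac8L\Big(1+\log\frac{b_0}{8\rho}\Big)\le1+\frac\ell{25}.$$

By Lemma 1, fix $C_2$ with $C_2\log n\ge\max\{2,\frac1N\sum_\lambda|\operatorname{Re}\lambda|^{-1}\}$. Let $\beta\in C^1(\mathbb R)$ be real and vanish on $(-\infty,0]$. Suppose that $\beta$ and $\beta'$ tend to zero at infinity, and that
$$|\beta|,\ |\beta'|\le\beta_*:=\frac{b_0}{C_2\log n}. \tag{14}$$
Prescribe $b(t)=b^*(t)+\beta(-t)$. Solve (4) with $\mu=b-b_0$, and set $x_n=\mu-\sigma x_1$. This gives a trajectory $x^\beta$ of the full chain on $\mathbb R$, with $v=\dot b-\sigma x_2$.

The function $b^*-b_0$ has magnitude and total variation at most $2b_0$. Integrating (4) by parts shows that it contributes at most $4b_0$ to each $|\zeta_\lambda|$. By (14), $\beta$ contributes at most $b_0$ to $\frac1N\sum|\zeta_\lambda|$. It follows that $\|x^\beta\|_\infty\le8b_0$ and $\|\dot x^\beta\|\le\sqrt n$.

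Let $\Gamma_\beta=x^\beta([0,T_0])$. For the instance $m_{\Gamma_\beta}$, this trajectory has margin $2\varepsilon$:

- The state constraint has margin at least $\frac14-8b_0$.
- On $[0,T_0]$, we have $\dot b=m/2$ and $4\varepsilon\le m\le\frac14$.
- At other times, we have $m=\frac14$ and $|\dot b|\le b_0/2$.

The pair $(x^\beta,v)$ tends to $(x_0,0)$ as $t\to-\infty$, and to $(0,0)$ as $t\to\infty$. Multiply the deviations of $x_1^\beta$ from its two limits by fixed smooth cutoffs, translated sufficiently far out. This changes $(x^\beta,v)$ by an arbitrarily small amount. After a time shift, we obtain a plan from $x_0$ with margin $\varepsilon$.

For $\lambda\in\Lambda_-$ and $t\in[0,T_0]$, formula (4) gives
$$\zeta_\lambda(x^\beta(t))-\zeta_\lambda(x^{\tilde\beta}(t))=e^{\lambda t}\int_0^\infty e^{\lambda\tau}(\beta-\tilde\beta)(\tau)\,d\tau. \tag{15}$$

*Step 3: Independently adjustable modes.* Put $h=100/\ell\le1$. Take $\Theta=\pi/4$ if $\ell\ge3\log n$, and $\Theta=n^{-3/4}$ otherwise. In both cases,
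$$\frac1{\rho\sqrt n\,\Theta}\ge e^{\ell/4},\qquad d:=\left\lfloor\frac1h\log\Big(1+\frac{hN\Theta}{2\pi}\Big)\right\rfloor=\Omega\big(\ell\log(1+n/\ell)\big). \tag{16}$$
Also $d\le\ell^2$, and $d\to\infty$ as $n\to\infty$, uniformly in $\rho$.

Write the roots as $ie^{i\theta}$. Let $\theta_1$ be the least positive root angle, and let $\theta_{k+1}$ be the least root angle that is at least $e^h\theta_k$. Then $\theta_{k+1}\le e^h\theta_k+2\pi/N$, so
$$\theta_d\le\frac{2\pi(e^{dh}-1)}{Nh}\le\Theta .$$
Let $\mathcal Z$ consist of the points $s_k=-ie^{i\theta_k}$, $1\le k\le d$, and their conjugates. The conjugates correspond to the angles $\pi-\theta_k$.

For points $s,s'\in\mathcal Z$ with angles $\theta,\theta'$,
$$\left|\frac{s-s'}{s+\bar s'}\right|=\tanh\Big(\tfrac12\big|\log\tan\tfrac\theta2-\log\tan\tfrac{\theta'}2\big|\Big).$$
The numbers $\log\tan(\theta/2)$ are $h$-separated on $\mathcal Z$. Indeed, their derivative is $1/\sin\theta\ge1/\theta$, conjugation changes their sign, and $\log\tan(\pi/8)<-1/2$.

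Let $\mathcal B_k$ be the Blaschke product with zeros $\mathcal Z\setminus\{s_k\}$. Since $\int_0^\infty\log\coth(\tau/2)\,d\tau=\pi^2/4$,
$$|\mathcal B_k(s_k)|\ge\prod_{j\ge1}\tanh^2(jh/2)\ge e^{-\pi^2/2h}\ge e^{-\ell/20}.$$

Let $\beta_k$ be the real part of the inverse Laplace transform of
$$\Big(\frac{2\operatorname{Re}s_k}{s+\bar s_k}\Big)^3\frac{\mathcal B_k(s)}{\mathcal B_k(s_k)} .$$
This rational function is stable and has relative degree three. Thus $\beta_k$, extended by zero, is $C^1$ and decays together with its derivative. The rational function equals $1$ at $s_k$ and vanishes on the rest of $\mathcal Z$. This fact and Fourier inversion give
$$\int_0^\infty e^{-s_j\tau}\beta_k(\tau)\,d\tau=\begin{cases}1/2,&j=k,\\0,&j\ne k,\end{cases}\qquad|\beta_k|,\ |\beta_k'|\le6\Theta e^{\ell/20}.$$

Set $M=\lceil e^{\ell/8}\rceil$ and $\gamma=\beta_*e^{-\ell/20}/(6d\Theta)$. The $M^d$ functions
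$$\beta=\frac\gamma M\sum_{k=1}^dj_k\beta_k,\qquad j_k\in\{1,\dots,M\},$$
all satisfy (14). For two distinct such functions and any $t\in[0,T_0]$, Lemma 1, (15) and (16) give
$$\|x^\beta(t)-x^{\tilde\beta}(t)\|\ge\frac{\gamma e^{-T_0}}{2M\sqrt n}\ge\Omega(\ell^{-3})\,\rho\,e^{(\frac14-\frac1{20}-\frac1{25}-\frac18)\ell}>18\rho. \tag{17}$$

*Step 4: Counting evaluations.* Place a grid of mesh $\rho/\sqrt n$ on $[0,T_0]$. It has at most $e^{2\ell}$ points. A point within $8\rho$ of $\Gamma_\beta$ is within $9\rho$ of $x^\beta(t)$ at some grid time $t$. By (17), each grid time accounts for at most one $\beta$. An evaluation, including its derivatives, can therefore distinguish at most $e^{2\ell}$ of the $M^d$ feasible instances from $m_\varnothing$.

Suppose a planner makes at most $Q$ evaluations. Run it with the same random choices on $m_\varnothing$ and on a uniformly random feasible instance. The two runs differ with probability at most $Qe^{2\ell}/M^d$.

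The planner must give the negative report with probability at least $2/3$ in the first run, and with probability at most $1/3$ in the second. Hence
$$Q\ge\tfrac13e^{d\ell/8-2\ell}.$$
By (16), this is at least $\exp(c\,\ell^2\log(1+n/\ell))$ for $n\ge n_0$. ∎
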